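# An Abel-Type Convergence Theorem for Frozen-Jacobian Iterations on Scalar Initial Value Problems with Power Growth

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-step Newton and Newton–Jarratt-like methods are often applied to an initial value problem by freezing the linear operator once and repeating the inner step. We determine the exact set of points at which such an iteration converges. The problem is a real scalar semilinear ordinary differential equation of any order, with a nonlinearity of size $|x|^p$, $p>1$, and a solution that is global or tends to $\pm\infty$ at its blow-up time. The methods are Picard's method, the frozen Newton method and the rational Newton–Jarratt accelerator. For every starting function there is a horizon $T^*\in(0,\infty]$. Before it, the iterates converge factorially. At a finite horizon, their moduli tend to infinity at most exponentially. At every later point $t$, they have size $\exp((G(t)+o(1))p^k)$, where $G$ is positive, continuous and strictly increasing. Thus a bounded subsequence at one point forces uniform convergence on the whole preceding interval. The polynomial accelerator of Sharma and Kumar is covered when the nonlinearity has the same sign at $\pm\infty$; its other case remains open. The theorem fails for planar systems. We also prove that two published Lane–Emden iterations have finite horizons.

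**Keywords:** Newton–Jarratt-like methods; frozen Jacobian; successive approximations; semi-local convergence; sign changes

**MSC:** 65J15; 47J25; 34A45; 65L05

## 1. Introduction

A basic task in the study of an iterative method for $F(x)=0$ is to describe where it converges. We consider this task for the scalar initial value problem

$$F(x):=Lx+f(t,x)=0,\qquad t\ge0,\tag{1}$$

where $L$ is a linear differential operator of order $q$, and for iterations

$$y_{k+1}=y_k-BF(y_k),\qquad k=0,1,2,\ldots,\tag{2}$$

with a fixed linear operator $B$.

Sharma and Kumar [1] introduced Newton–Jarratt-like methods of order $2m+1$. Argyros, Shakhno and Shakhov [2] studied them in Banach spaces under conditions on $F'$ alone. An outer iteration first computes

$$\hat x=x_0-\tfrac23F'(x_0)^{-1}F(x_0),\quad A_0=F'(x_0)^{-1}F'(\hat x),\quad y_0=\hat x-\tfrac1{12}(13I-9A_0)F'(x_0)^{-1}F(x_0).\tag{3}$$

It then repeats (2) with the last of the following operators:

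$$B_P=L^{-1},\quad B_N=F'(x_0)^{-1},\quad B_R=2\big(3F'(\hat x)-F'(x_0)\big)^{-1},\quad B_J=\tfrac12(5I-3A_0)F'(x_0)^{-1}.$$

The first three give Picard's method, the frozen Newton method [3,4] and the rational Newton–Jarratt accelerator [5]. The polynomial accelerator $B_J$ is the expansion of $B_R$ to first order in $A_0-I$.

Table 3 of [2], following [4], solves the Lane–Emden equation on $[0,9]$ from $x_0\equiv1$ with a single outer iteration. The error stays between $0.47$ and $2.4$ for eleven steps, rising and falling. Five steps later it is below $10^{-4}$.

**Motivation**

- (P₁) Estimates that reduce the error at every step cannot describe such a run.
- (P₂) Sufficient conditions say nothing about the iterates outside the region that they certify.
- (P₃) They also cannot distinguish a long transient from divergence.
- (P₄) The experiment does not show whether the iteration would succeed on longer intervals.

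**Novelty**

Suppose that $|f(t,x)|$ is comparable to $|x|^p$ for large $|x|$, where $p>1$, and that the solution is global or tends to $\pm\infty$ at its blow-up time. Items (P₁)′–(P₃)′ hold for $B_P$, $B_N$ and $B_R$. They hold for $B_J$ if $f$ has the same sign as $x\to+\infty$ and as $x\to-\infty$. The starting function need not be close to the solution.

- (P₁)′ The iterates converge uniformly on $[0,T]$ if and only if the numbers $y_k(T)$ have a bounded subsequence (Corollary 1). This is the counterpart of Abel's lemma for power series.
- (P₂)′ The convergence set is exactly an interval $[0,T^*)$. The divergence is at most exponential at $T^*$ and doubly exponential at every later point (Theorem 2, the main result).
- (P₃)′ For $B_P$, $B_N$ and $B_R$, finitely many iterates decide between convergence and divergence on $[0,T]$ whenever $T\ne T^*$ (Corollary 2).
- (P₄)′ Both Lane–Emden iterations in [2], which use $B_N$ and $B_J$, diverge doubly exponentially in norm on all sufficiently long intervals, although the solution is global and bounded (Theorem 3).

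All results concern the differential equation before discretization.

The closest earlier work is the theory of successive approximations. Factorial convergence of bounded iterates is classical [6,7], and Theorem 1 only adapts it to (2). Long intervals are studied for linear systems in [8]. Recent work treats factorial-type rates on invariant sets [9] and the role of stability in time-parallel iterations [10]. It is not a new observation that successive approximations may fail on a part of the interval of existence. To our knowledge, however, the description in Theorem 2 is new even for Picard's method with a polynomial right-hand side.

The difficulty is cancellation. For a nonlinearity such as $x^5$, large positive and negative excursions of an iterate might cancel in the next one. We control this by counting only the sign changes of large amplitude. Counting sign changes is Sturm's idea, and its use as a Lyapunov function is developed in [11,12]. We also use Pólya's factorization [13,14] and iterate lower bounds in the manner of John [15]. The function $G$ is modelled on the escape rate of a polynomial [16].

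Section 2 gives the semi-local analysis. Section 3 proves the main result. Section 4 contains the examples, and Section 5 the conclusions.

## 2. Semi-Local Convergence

Write $D=d/dt$ and $\|u\|_T=\max_{[0,T]}|u|$. All functions are real unless stated otherwise. Positive constants $c,C$ may change from line to line and never depend on $k$.

Suppose:

**(C₁)** Either $L=D^q+a_{q-1}(t)D^{q-1}+\dots+a_0(t)$, where $q\ge1$, the coefficients are continuous on $[0,\infty)$, and $x(0),\ldots,x^{(q-1)}(0)$ are prescribed; or $q=2$, $L=D^2+(\nu/t)D$ with $\nu>0$, $x(0)$ is prescribed, and $x'(0)=0$.

**(C₂)** The functions $f$ and $f_x$ are continuous on $[0,\infty)\times\mathbb R$. The function $y_0\in C^q[0,\infty)$ satisfies the initial conditions.

**(C₃)** For some continuous functions $\mu,Q$ on $[0,\infty)$ and $J=L+\mu$, the operator $B$ is of one of the two kinds

$$\text{(I)}\quad B=J^{-1},\qquad\qquad\text{(II)}\quad B=\big(I-\tfrac32J^{-1}Q\big)J^{-1}.$$

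Inverses are taken with zero initial data.

**Remark 1.** *Let $x_0\in C^q[0,\infty)$ satisfy the initial conditions. Since $F'(x)=L+f_x(\cdot,x)$, the operators $B_P$, $B_N$ and $B_R$ are of kind (I). The operator $B_J$ is of kind (II), with $\mu=f_x(\cdot,x_0)$ and $Q=f_x(\cdot,\hat x)-\mu$.*

Let $x^*$ be the solution of (1), and let $[0,T_{\max})$ be its maximal interval. If $T_{\max}<\infty$, then $x^*$ is unbounded. Otherwise $Lx^*$ would be bounded and $x^*$ could be continued. The iterates are defined on all of $[0,\infty)$.

The operator $L^{-1}$ is a Volterra operator, bounded from $C[0,T]$ to $C^q[0,T]$. Its kernel is the Cauchy function of $L$, which in the singular case is $\int_s^t(s/r)^\nu dr$. The Neumann series shows that $B$ has the same mapping property and that its kernel satisfies

$$|B(t,s)|\le C(t-s)^{q-1},\qquad B(t,s)=\frac{(t-s)^{q-1}}{(q-1)!}\big(1+O(t-s)\big).\tag{4}$$

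The first estimate holds for $0\le s\le t\le T$. The second is uniform for $s\le t$ in a compact subset of $(0,\infty)$.

Let $\varphi$ solve $L\varphi=0$ with the prescribed data. On functions with zero data, $I-BL$ equals $P:=B\mu$ for kind (I), and $P:=B\mu+\frac32J^{-1}Q$ for kind (II). With $\psi=\varphi-P\varphi$, method (2) becomes

$$y_{k+1}=\Phi(y_k):=\psi+Py_k-Bf(\cdot,y_k).\tag{5}$$

The kernel of $P$ obeys the first estimate in (4), and $\Phi$ is continuous from $C[0,T]$ to $C^q[0,T]$. Since $B$ is injective, a fixed point of $\Phi$ solves (1). Moreover, there is a continuous function $w(T,r)$ such that

$$|\Phi(u)-\Phi(v)|(t)\le w(T,r)\int_0^t\frac{(t-s)^{q-1}}{(q-1)!}|u-v|(s)\,ds\tag{6}$$

whenever $t\le T$ and $\|u\|_T,\|v\|_T\le r$.

**Theorem 1.** *Suppose that (C₁)–(C₃) hold. For $T>0$, set $d_k=\|y_{k+1}-y_k\|_T$ and $\zeta_k=T^qw(T,\|y_k\|_T+1)$. The following are equivalent:*

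*(a) $\{y_k\}$ converges uniformly on $[0,T]$;*

*(b) $\{y_k\}$ is uniformly bounded on $[0,T]$;*

*(c) for some $k$,*

$$d_k\sum_{j\ge0}\frac{\zeta_k^j}{(qj)!}<1.\tag{7}$$

*In this case $T<T_{\max}$ and, for $k$ as in (c),*

$$\|y_{k+n}-x^*\|_T\le d_k\sum_{j\ge n}\frac{\zeta_k^j}{(qj)!}.\tag{8}$$

*The numbers $T$ with these properties form an interval $(0,T^*)$, where $0<T^*\le T_{\max}$.*

**Proof.** If $y_k,\ldots,y_{k+j}$ have norms at most $r$, repeated use of (6) gives

$$d_{k+j}\le d_k\,\frac{(T^qw(T,r))^j}{(qj)!}.$$

Hence (b) implies (a). Under (a), $d_k\to0$ and $\zeta_k$ is bounded, so (c) holds. Under (c), the same estimate shows by induction that all later iterates have norms at most $\|y_k\|_T+1$. This gives (b). The limit is a fixed point of $\Phi$, and (8) follows by summation.

Property (b) passes to smaller $T$, and (7) is an open condition in $T$. Finally, (7) holds for $k=0$ and small $T$, because $y_1(0)=y_0(0)$. □

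We call $T^*$ the *horizon*. Theorem 1 says nothing about the values $y_k(t)$ at a given point $t\ge T^*$.

## 3. The Exact Convergence Set

Suppose in addition:

**(H₁)** There is $p>1$ such that, whenever $0<t_1<t_2$, suitable constants $c,C,R>0$ satisfy

$$|f(t,x)|\le C(1+|x|)^p\quad(0\le t\le t_2,\ x\in\mathbb R),\qquad |f(t,x)|\ge c|x|^p\quad(t_1\le t\le t_2,\ |x|\ge R).$$

By continuity, the sign of $f(t,x)$ as $x\to+\infty$ is independent of $t>0$, and so is its sign as $x\to-\infty$. We call $f$ of *even type* if the two signs agree, and of *odd type* otherwise.

**(H₂)** If $f$ is of odd type, then $B$ is of kind (I).

**(H₃)** If $f$ is of odd type and $T^*=T_{\max}<\infty$, then $|x^*(t)|\to\infty$ as $t\uparrow T_{\max}$.

**Remark 2.** *Condition (H₁) holds for every polynomial in $x$ of degree $p\ge2$ with continuous coefficients and a nonvanishing leading coefficient. Condition (H₃) is automatic if $x^*$ is global or if $q=1$.*

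**Theorem 2.** *Suppose that (C₁)–(C₃) and (H₁)–(H₃) hold. Then the limit*

$$G(t)=\lim_{k\to\infty}p^{-k}\log\big(1+|y_k(t)|\big)$$

*exists for every $t\ge0$ and is continuous. Moreover:*

*(i) On compact subsets of $[0,T^*)$, the iterates converge to $x^*$ at the rate (8).*

*(ii) If $T^*<\infty$, then $|y_k(T^*)|\to\infty$ and $\|y_k\|_{T^*}\le C^k$ for $k\ge1$.*

*(iii) If $T^*<\infty$, then $G$ vanishes on $[0,T^*]$ and is strictly increasing on $[T^*,\infty)$. In particular, for every $t>T^*$,*

$$|y_k(t)|=\exp\big((G(t)+o(1))p^k\big),\qquad G(t)>0.$$

The proof uses four lemmas. Set $\alpha=q/(p-1)$.

**Definition 1.** *A sequence of continuous functions $v_k$, $k\ge k_0$, is* amplifying *on an interval $U$ of length at most one if there are $c_0\in(0,1]$ and $R_0\ge1$ with the following property. Whenever $|v_k|\ge A\ge R_0$ on a compact interval $I\subset U$ of length $\ell$, we have*

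$$|v_{k+1}|\ge2c_0A^p\ell^q-R_0\tag{9}$$

*on a subinterval of $I$ of length $4^{-q}\ell$.*

**Lemma 1.** *In this situation, set $\kappa=(4^{-q\alpha}c_0)^{1/(p-1)}$. If $|v_k|\ge A\ge R_0$ on $I$ and $Z:=\kappa A\ell^\alpha>1$, then $\max_I|v_{k+j}|\ge Z^{p^j}$ for all $j\ge0$.*

**Proof.** Put $A'=c_0A^p\ell^q=4^{q\alpha}Z^{p-1}A$. Then $A'\ge R_0$, so (9) gives $|v_{k+1}|\ge A'$ on an interval of length $\ell'=4^{-q}\ell$. Since $\kappa A'\ell'^{\,\alpha}=Z^p$, the step can be repeated. The conclusion follows because $\kappa\le1$ and all lengths are at most one. □

The next lemma is a form of Rolle's theorem that ignores small oscillations. For $u\in C[a,b]$, $h>0$ and $s\in[a,b]$, let $N(u,h,s)$ be the largest number of points $a\le t_1<\dots<t_n\le s$ at which $|u(t_i)|\ge h$ and the signs alternate.

This number is finite by uniform continuity, and it is nondecreasing in $s$. It is also right-continuous in $s$. Indeed, a limit of alternating $n$-tuples is again such a tuple, because consecutive points carry opposite signs and cannot merge.

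**Lemma 2.** *Let $u'=\sigma z$ on $[a,b]$, where $\sigma,z$ are continuous and $0<\sigma\le\rho$. Let $0<h'\le h/(2\rho(b-a))$. Suppose that either*

$$|u(a)|\le h/2,\qquad\text{or}\qquad\varepsilon u(a)\ge h\ \text{ and }\ \varepsilon z(a)\ge h'\ \text{ for some }\varepsilon=\pm1.\tag{10}$$

*Then $N(u,h,s)\le N(z,h',s)$ for all $s$. If $s\le t$ and $N(u,h,s)=N(z,h',t)\ge1$, then*

$$|u(s)|\ge h/2,\qquad |u(r)|\ge|u(s)|-h/2\quad(s\le r\le t).\tag{11}$$

**Proof.** Let $n=N(u,h,s)\ge1$. Choose alternating points $t_i$ with signs $\varepsilon_i$.

In the first case of (10), put $t_0=a$. Then $\varepsilon_i(u(t_i)-u(t_{i-1}))\ge h/2$. The mean value theorem gives $s_i\in(t_{i-1},t_i)$ with $\varepsilon_iz(s_i)\ge h'$. In the second case, maximality of $n$ allows us to take $t_1=a$. We put $s_1=a$ and choose the other $s_i$ as before. In both cases $N(z,h',s)\ge n$.

If $N(z,h',t)=n$, then $\varepsilon_nz>-h'$ on $[t_n,t]$, since otherwise we could add a point. Thus $\varepsilon_nu$ decreases by at most $h/2$ over any subinterval of $[t_n,t]$. Applying this to $[t_n,s]$ and to $[s,r]$ gives (11). □

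We next recall Pólya's factorization [13], [14, Chapter 3]. Every point of $(0,\infty)$ has a compact neighbourhood $U$, of length at most one, with positive functions $\rho_i\in C^{q-i}(U)$, $0\le i\le q$, such that

$$D_0y=y/\rho_0,\qquad D_iy=(D_{i-1}y)'/\rho_i\quad(1\le i\le q),\qquad D_q=J.\tag{12}$$

To treat all growth rates at once, fix $\gamma\ge0$ and define

$$v_k=e^{-\gamma p^k}y_k,\qquad \tau=\tau(\gamma)=\sup\{t:\ \sup_k\|v_k\|_t<\infty\}.$$

Then $\tau(\gamma)\ge\tau(0)=T^*$.

**Lemma 3.** *If $B$ is of kind (I), then $\{v_k\}$ is amplifying on each interval $U$ as in (12). The constants depend only on $L$, $\mu$, $f$ and $U$.*

**Proof.** Put $g(t,x)=\mu(t)x-f(t,x)$. Then $g$ satisfies (H₁), and (2) reads

$$D_qv_{k+1}=e^{-\gamma p^{k+1}}g(t,y_k).\tag{13}$$

If $|v_k|\ge A$ on $I$ and $A$ is large, then $|D_qv_{k+1}|\ge cA^p$ on $I$.

Let $\rho$ bound all $\rho_i$ and $1/\rho_i$ on $U$. Suppose that $|D_iv_{k+1}|\ge Y>0$ on an interval of length $l$. Then $D_{i-1}v_{k+1}$ is monotone there, with slope at least $Y/\rho$ in modulus. According to its sign at the midpoint, its modulus is at least $Yl/(4\rho)$ on the first or the last quarter. Using this $q$ times proves (9). □

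We also need the behaviour of $v_k$ before $\tau$. For $t$ in a bounded interval, (5) and (H₁) give

$$|v_{k+1}(t)|\le Ce^{-\gamma p^{k+1}}+C\int_0^t|v_k|^p\,ds,\qquad \|v_{k+1}^{(i)}\|_t\le C\big(e^{-\gamma p^k}+\|v_k\|_t\big)^p\quad(0\le i\le q).\tag{14}$$

Let $\gamma>0$ and $a<\tau$. On $[0,a]$ we have $|v_k|^p\le C|v_k|$. Iterating the first inequality $j$ times gives $\limsup_k\|v_k\|_a\le C(Ca)^j/j!$ for every $j$. Hence $\|v_k\|_a\to0$, and the second inequality gives the same for the derivatives. For $\gamma=0$ we use Theorem 1 and the continuity of $\Phi$. In both cases,

$$v_k\to v\ \text{ in }C^q[0,a]\text{ for every }a<\tau,\qquad v=\begin{cases}x^*,&\gamma=0,\\0,&\gamma>0.\end{cases}\tag{15}$$

The following lemma is the main step. It shows that unboundedness near $\tau$ cannot consist only of narrow excursions that cancel.

**Lemma 4.** *Under the conditions of Theorem 2, suppose that $\tau=\tau(\gamma)<\infty$. Then $\{v_k\}$ is amplifying, for large $k$, on a neighbourhood of $\tau$. Moreover, for some $\eta>0$,*

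$$\min_{[\tau,\tau+\eta]}|v_k|\to\infty.\tag{16}$$

**Proof.** Call $\tau$ *singular* if $\gamma=0$ and $\tau=T_{\max}$, and *regular* otherwise. In the regular case $v\in C^q[0,\tau]$.

*Odd type.* By (H₂), $B$ is of kind (I). Choose $U$ around $\tau$ as in (12), with $\rho$ as above. Lemma 3 gives the first assertion. By (13),

$$|D_qv_{k+1}|\le C_1(1+|D_0v_k|)^p\quad\text{on }U.\tag{17}$$

There is also $R_1$ such that, wherever $|D_0v_k|\ge R_1$ in $U$, the sign of $D_qv_{k+1}$ depends only on the sign of $D_0v_k$.

Take any $h>R_1$. In the regular case, require also $h>2|D_iv|$ on $U\cap[0,\tau]$ for all $i<q$. Choose $\delta>0$ so small that $[\tau-\delta,\tau+\delta]\subset U$ and the levels

$$h_i=h(4\rho\delta)^{-i},\qquad 0\le i\le q,$$

satisfy $h_q>C_1(1+h)^p$. Put $b=\tau+\delta$.

We choose $a\in[\tau-\delta,\tau)$ so that, for large $k$ and $1\le i\le q$, condition (10) holds for the pair $(D_{i-1}v_k,D_iv_k)$ with levels $(h_{i-1},h_i)$.

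In the regular case, decrease $\delta$ if necessary so that all $h_i\ge h$, and take $a=\tau-\delta$. The first alternative of (10) then follows from (15).

In the singular case, (H₃) gives $D_0v\to\varepsilon\infty$ as $t\uparrow\tau$, for some sign $\varepsilon$. Hence $D_qv=g(t,v)$ tends to $+\infty$ or $-\infty$. By descending induction, each $D_iv$ with $i<q$ is strictly monotone near $\tau$, and so it has a limit in $[-\infty,\infty]$. If $D_{i-1}v\to\varepsilon\infty$, then $\varepsilon D_iv$ is unbounded above, and therefore $D_iv\to\varepsilon\infty$. We can thus choose $a$ with $\varepsilon D_iv(a)>h_i$ for all $i$. The second alternative of (10) follows from (15).

On $[a,b]$, put $N_{k,i}(s)=N(D_iv_k,h_i,s)$. For all large $k$ and all $s$,

$$N_{k+1,0}(s)\le N_{k+1,1}(s)\le\dots\le N_{k+1,q}(s)\le N_{k,0}(s).\tag{18}$$

All inequalities but the last follow from Lemma 2. For the last, (17) shows that $|D_qv_{k+1}|\ge h_q$ forces $|D_0v_k|>h$. At such points, opposite signs of $D_qv_{k+1}$ force opposite signs of $D_0v_k$.

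By (18), the integers $N_{k,i}(\tau)$ have a common value $n$ from some index $k_1$ on. We take $k_1$ large enough for (18) to apply. Right-continuity gives $\eta\in(0,\delta]$ with $N_{k_1,0}(\tau+\eta)=n$. For $k>k_1$ and $s\in[\tau,\tau+\eta]$,

$$n=N_{k,i}(\tau)\le N_{k,i}(s)\le N_{k_1,0}(\tau+\eta)=n.$$

The sequence $\{v_k\}$ is unbounded on $[a,\tau+\eta]$, so $n\ge1$. Lemma 2 now gives, for $k>k_1$,

$$|D_0v_k(\tau)|\ge h/2,\qquad\min_{[\tau,\tau+\eta]}|D_0v_k|\ge|D_0v_k(\tau)|-h/2.$$

Since $h$ can be arbitrarily large, the first inequality proves that $|D_0v_k(\tau)|\to\infty$. The second, used with one fixed $h$, proves (16).

*Even type.* Let $\varepsilon$ be the common sign of $f$ at $\pm\infty$. By (4), (H₁) and $p>1$, there is a compact neighbourhood $U$ of $\tau$, of length at most one, such that

$$(t-s)^{q-1}(c|y|^p-C)\le\varepsilon\big(B(t,s)f(s,y)-P(t,s)y\big)\le C(t-s)^{q-1}(1+|y|^p)$$

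for $s\le t$ in $U$ and all real $y$. Take $a\in U$ with $a<\tau$, and split the integrals in (5) at $a$. By (15), for $k\ge k_0(a)$ and $t\in U$ with $t\ge a$,

$$cV_k(t)-C_a\le|v_{k+1}(t)|\le CV_k(t)+C_a,\qquad V_k(t):=\int_a^t(t-s)^{q-1}|v_k(s)|^p\,ds.\tag{19}$$

Here $c,C$ do not depend on $a$, while $C_a$ depends on $a$ only through an upper bound for $\|v\|_a$. If $|v_k|\ge A$ on an interval of length $\ell$ in $U\cap[a,\infty)$, then $V_k\ge A^p(3\ell/4)^q/q$ on its last quarter. Thus the sequence is amplifying there.

We claim that $\|v_k\|_\tau\to\infty$. In the singular case this follows from (15), since $x^*$ is unbounded. In the regular case, $C_a$ can be taken independent of $a$. Suppose that $\|v_k\|_\tau<H$ for infinitely many $k$, where $H>2C_a$. Choose $\delta$ with $[\tau-\delta,\tau+\delta]\subset U$ and $C(2\delta)^qH^p\le H/2$. Put $a=\tau-\delta$, and take one such $k\ge k_0(a)$. By continuity, $|v_k|\le H$ on $[a,b]$ for some $b\in(\tau,\tau+\delta]$. By (19), this bound holds for all later iterates. This contradicts the definition of $\tau$ and proves the claim.

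Finally, fix $a$. Since $V_k$ is nondecreasing, (19) gives

$$|v_{k+1}(t)|\ge c\max_{[a,\tau]}|v_{k+1}|-C\qquad(t\in U,\ t\ge\tau).$$

This proves (16). □

**Proof of Theorem 2.** Item (i) is Theorem 1, so we may assume that $T^*<\infty$.

*Step 1: the growth rate of the norms.* Fix $t$. By (14) with $\gamma=0$, there is $K\ge1$ such that $Y_k=K(1+\|y_k\|_t)$ satisfies $Y_{k+1}\le Y_k^p$. Hence $p^{-k}\log Y_k$ is nonincreasing, and

$$\overline G(t):=\lim_kp^{-k}\log(1+\|y_k\|_t)\ \text{ exists},\qquad 1+\|y_k\|_t\ge K^{-1}e^{\overline G(t)p^k}.\tag{20}$$

The function $\overline G$ is nondecreasing and vanishes on $[0,T^*)$. In Steps 2 and 3, $\gamma\ge0$ is any number with $\tau=\tau(\gamma)<\infty$.

*Step 2: $\overline G(t)>\gamma$ for $t>\tau$.* Take a short interval $I\subset[\tau,t]$ with left endpoint $\tau$. By Lemma 4, Lemma 1 applies on $I$ for some large $k$, with some $Z>1$. It gives $\overline G(t)\ge\gamma+p^{-k}\log Z$.

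*Step 3: $\|v_k\|_\tau\le C^k$.* Put $X_k=\|v_k\|_\tau$, which tends to infinity. For large $k$, put $\lambda_k=1+\|v_k'\|_\tau/X_k$, and let $|v_k|$ attain the value $X_k$ at $t_k\le\tau$. By (15), $t_k\to\tau$. For a small fixed $\delta\in(0,1/2]$, the interval

$$I_k=[\,t_k-\delta/\lambda_k,\ t_k-\delta/(2\lambda_k)\,]$$

lies in the neighbourhood from Lemma 4, and $|v_k|\ge X_k/2$ on it.

Since $I_k$ is a compact subset of $[0,\tau)$, the whole sequence is bounded on it. Thus the number $Z$ of Lemma 1 is at most one. This fact and (9) give

$$X_k\le C\lambda_k^\alpha,\qquad X_k^p\le C\lambda_k^qX_{k+1}.$$

By (14), we obtain $\|v_{k+1}^{(q)}\|_\tau\le C\lambda_k^qX_{k+1}$. The Landau–Kolmogorov inequality on an interval [17, Chapter 2] states that

$$\|u'\|_\tau\le C\big(\|u\|_\tau+\|u\|_\tau^{1-1/q}\|u^{(q)}\|_\tau^{1/q}\big).$$

It yields $\lambda_{k+1}\le C\lambda_k$. Hence $\lambda_k$ and $X_k$ grow at most exponentially. Together with (16), this shows that $G(\tau)$ exists and

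$$G(\tau(\gamma))=\overline G(\tau(\gamma))=\gamma.\tag{21}$$

For $\gamma=0$, this step and (16) prove (ii) and $G(T^*)=0$.

*Step 4: every $t\ge T^*$ has the form $\tau(\gamma)$.* Take $\gamma=\overline G(t)$. If $\gamma=0$, then $\tau(\gamma)=T^*\le t$. If $\gamma>0$, then (20) shows that $\|v_k\|_t$ does not tend to zero, so $\tau(\gamma)\le t$ by (15). Step 2 excludes $\tau(\gamma)<t$. Hence $t=\tau(\gamma)$.

By (21), $G=\overline G$ everywhere. By Step 2, $G$ is strictly increasing on $[T^*,\infty)$. If $0\le\gamma<G(t)$, then $\tau(\gamma)\le t$, and (21) shows that $G$ takes the value $\gamma$. A monotone function that omits no intermediate value is continuous. □

**Corollary 1.** *Under the conditions of Theorem 2, let $T>0$. Then $\liminf_k|y_k(T)|<\infty$ if and only if $x^*$ exists on $[0,T]$ and $y_k\to x^*$ uniformly there.*

**Proof.** Both statements are equivalent to $T<T^*$. □

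For kind (I), Lemmas 1 and 3 with $\gamma=0$ give a test for divergence. It asks for an interval $I\subset U\cap[0,T]$ of length $\ell$, with $U$ as in (12), such that

$$\min_I|y_k|>\max\{R_0,\ \kappa^{-1}\ell^{-\alpha}\}.\tag{22}$$

Its constants involve neither $y_0$ nor $x^*$.

**Corollary 2.** *Under the conditions of Theorem 2, let $B$ be of kind (I). Then $T<T^*$ if and only if (7) holds for some $k$, and $T>T^*$ if and only if (22) holds for some $k$ and $I$. If $x^*$ is global and $B$ is fixed, then $T^*\in(0,\infty]$ depends continuously on $y_0$ with respect to locally uniform convergence.*

**Proof.** The first equivalence is Theorem 1. Condition (22) implies $G(T)>0$ by Lemma 1, and hence $T>T^*$. The converse follows from (16) with $\gamma=0$. Each test is a strict inequality involving finitely many iterates, so it persists under small changes of $y_0$. The first test therefore gives lower semicontinuity of $T^*$, and the second gives upper semicontinuity. □

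## 4. Examples

**Example 1.** Apply Picard's method to $x'+x^2=0$, $x(0)=1$, with $y_0\equiv1$. The solution $1/(1+t)$ is global. By induction, $|y_k|\le1$ on $[0,2]$, so $T^*>2$.

If $|y_k|\ge A$ on an interval of length $\ell$, then $|y_{k+1}|\ge A^2\ell/4$ on a subinterval of length $\ell/4$. Thus each step squares the quantity $A\ell/16$. For $y_2=(2+(1-t)^3)/3$ on $[4.5,5.75]$, we may take $A=13.625$, and then $A\ell>17$. Hence $2<T^*<6$. By Theorem 2, the iterates diverge doubly exponentially at every $t>T^*$.

**Example 2.** This example shows that the scalar setting and the lower bound in (H₁) cannot be dropped. Denote the polynomials of Example 1 by $Y_k$. If $s(0)=0$, the Picard iterates for

$$x'+s'(t)x^2=0,\qquad x(0)=1,$$

are $Y_k(s(t))$, and the solution is $1/(1+s(t))$.

For $s=6\sin^2t$, the leading coefficient has zeros. The iterates diverge at $\pi/2$ and all equal $1$ at $\pi$.

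For $s=3(1-e^{it})$, we obtain a real planar system with $|f(t,x)|=3|x|^2$ and a global solution. The iterates diverge at $\pi$ and all equal $1$ at $2\pi$.

In both cases the convergence set is disconnected, and the conclusion of Corollary 1 fails.

**Example 3.** The problem in Table 3 of [2] is

$$x''+\frac2t\,x'+x^5=0,\qquad x(0)=1,\quad x'(0)=0.\tag{23}$$

Its solution is $x^*=(1+t^2/3)^{-1/2}$.

**Theorem 3.** *Apply (2) to (23) with $x_0\equiv1$. Take either $B=B_N$ and $y_0=x_0$, or $B=B_J$ and $y_0$ from (3). For every sufficiently large $T$, there is $c>0$ such that $\|y_k\|_T\ge\exp(c\,5^k)$ for all large $k$. In particular, $T^*<\infty$ for both methods.*

**Proof.** Put $\omega=\sqrt5$, $S=\sin(\omega t)/(\omega t)$ and $J=L+5$. Then

$$J^{-1}h=\frac1{\omega t}\int_0^t\sin(\omega(t-s))\,s\,h(s)\,ds,\qquad J^{-1}1=\frac{1-S}5,\qquad J^{-1}S=\frac{S-\cos\omega t}{10}.\tag{24}$$

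Consequently, $\hat x=(13+2S)/15$ and $Q=5(\hat x^4-1)=Q_\infty+O(1/t)$, where $Q_\infty<0$. Set $\theta=0$ for $B_N$ and $\theta=3/2$ for $B_J$. The iteration is

$$z_k=S+J^{-1}(5y_k-y_k^5),\qquad y_{k+1}=z_k+\theta J^{-1}Q(y_k-z_k).\tag{25}$$

*Step 1: resonance.* We use two consequences of (24) as $t\to\infty$. First, for a polynomial $W$,

$$J^{-1}W(S)=\frac{W(0)}5-\frac{W'(0)}{10}\cos\omega t+o(1),\tag{26}$$

since $J^{-1}S^j=O(t^{-1}\log t)$ for $j\ge2$. Second, let $h=t^a(\Pi(\omega t)+o(1))$, where $a\ge0$ and $\Pi$ is a trigonometric polynomial with first harmonic $\beta\cos(\cdot-\chi)$. Then

$$J^{-1}h=t^{a+1}\Big(\frac{\beta\sin(\omega t-\chi)}{2\omega(a+2)}+o(1)\Big).\tag{27}$$

This follows from the product formulas, because the nonresonant terms have lower order after integration by parts.

For $B_N$, we have $y_1=(4+S)/5$ and $y_2=S+J^{-1}(5y_1-y_1^5)$. For $B_J$, formula (3) gives

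$$y_0=\frac{4+S}5+\frac34J^{-1}\big((\hat x^4-1)(1-S)\big).$$

By (26), the iterate $y_2$ in the first case and $y_0$ in the second have the form $M+\beta\cos\omega t+o(1)$. With $r=13/15$, the respective values of $(M,\beta)$ are

$$\Big(\tfrac45-\tfrac15\big(\tfrac45\big)^5,\ -\tfrac1{10}\big(1-(\tfrac45)^4\big)\Big),\qquad\Big(\tfrac45-\tfrac3{20}(1-r^4),\ -\tfrac3{40}\big(\tfrac8{15}r^3+1-r^4\big)\Big).$$

In both cases $0.7<M<0.8$ and $0<|\beta|<0.1$. For $y=M+\beta\cos\omega t$, the first harmonic of $5y-y^5$ has coefficient

$$\beta\big(5-5M^4-\tfrac{15}2M^2\beta^2-\tfrac58\beta^4\big)\ne0.$$

The first harmonic of $\cos^5$ is also nonzero, and $Q_\infty\ne0$. By (25), (27) and induction, every later iterate satisfies

$$y_k=t^{a_k}\big(\beta_k\cos(\omega t-\chi_k)+o(1)\big),\qquad\beta_k\ne0,\quad a_k\ge1,\quad a_{k+1}\ge5a_k+1.\tag{28}$$

*Step 2: estimates with constants polynomial in $T$.* Let $T\ge2$. Put $X_k=\|y_k\|_T\ge1$ and $\lambda_k=\max\{1,\|y_k'\|_T/X_k\}$. We claim that there is $n\ge1$, independent of $k$ and $T$, such that with $\Theta=T^n$,

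$$\|y_{k+1}'\|_T\le\Theta X_k^5,\qquad X_k^5\le\Theta\lambda_k^3(X_k+X_{k+1}).\tag{29}$$

By (24) and the identity $u'=t^{-2}\int_0^ts^2Lu\,ds$, the operators $J^{-1}$ and $DJ^{-1}$ have norms on $C[0,T]$ bounded by powers of $T$. This proves the first inequality.

For the second, put $E=I-\theta J^{-1}Q$. Then

$$y_k-z_k=E^{-1}(y_k-y_{k+1}),\qquad E^{-1}=I+\theta(J-\theta Q)^{-1}Q.$$

If $x=(J-\theta Q)^{-1}h$, then $u=tx$ has zero initial data and satisfies

$$u''+\Omega^2u=\theta(Q-Q_\infty)u+th,\qquad\Omega^2=5-\theta Q_\infty>0.$$

Since $|Q-Q_\infty|\le C/(1+t)$, Gronwall's inequality gives $(u'^2+\Omega^2u^2)^{1/2}\le t^2(1+t)^C\|h\|_T$. Hence $\|z_k\|_T\le T^C(X_k+X_{k+1})$, with $C$ independent of $T$.

We may assume that $X_k\ge4$, since otherwise the second inequality in (29) holds for $n\ge8$. Put $\ell=1/(4\lambda_k)$. There is an interval of length $2\ell$ in $[0,T]$ on which $|y_k|\ge X_k/2$. On its right half, $u=tz_k$ satisfies

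$$|u''+5u|=t\,|5y_k-y_k^5|\ge\ell X_k^5/64.$$

A second difference gives a point of that half at which $|u''|\le16\|u\|_T/\ell^2$. Therefore $X_k^5\le CT\lambda_k^3\|z_k\|_T$, which completes the proof of (29).

*Step 3: escape.* Put $\xi_k=2\Theta\lambda_k$, and suppose that $X_k\ge\xi_k^3$. Then (29) gives $X_{k+1}\ge X_k^5/(2\Theta\lambda_k^3)$ and $\lambda_{k+1}\le2\Theta^2\lambda_k^3$. Thus

$$X_{k+1}\ge X_k^5/\xi_k^3,\qquad\xi_{k+1}\le\xi_k^3,\qquad X_{k+1}\ge\xi_k^{12}\ge\xi_{k+1}^3.$$

By induction, for all $j\ge0$,

$$5^{-j}\log X_{k+j}\ge\log X_k-\sum_{i\ge1}(3/5)^i\log\xi_k\ge\tfrac12\log X_k>0.$$

It remains to start the induction. Fix $k$ with $a_k>6n$ such that (28) holds also for $k-1$. As $T\to\infty$, we have $X_k\asymp T^{a_k}$ and $X_{k-1}^5/X_k\to0$. By (29), $\lambda_k\le\Theta$ for large $T$. Hence $\xi_k^3\le8T^{6n}\le X_k$ for all sufficiently large $T$. □

**Remark 3.** *For $B_N$, Theorem 2 applies to (23), so the divergence is doubly exponential at every point after the horizon. For $B_J$, condition (H₂) fails. In that case we have proved only Theorems 1 and 3.*

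## 5. Conclusions

Under (C₁)–(C₃) and (H₁)–(H₃), a frozen iteration for a scalar initial value problem has a sharp boundary of convergence, as a power series does. The iterates converge factorially before the horizon, and their moduli tend to infinity at every other point. Bounded cycling and renewed convergence at later times are impossible. For operators of kind (I), the tests (7) and (22) enclose a finite horizon to any accuracy using finitely many iterates.

One case is not settled, namely the polynomial accelerator $B_J$ with a nonlinearity of odd type. Its additional integral term might create large sign changes, so our proof of (18) does not apply. We do not know whether Theorem 2 remains true in that case. For systems, Example 2 rules out the pointwise statement, but we have not decided whether the norms must grow doubly exponentially on every interval extending past the horizon.
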